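# Proving Watermark Strength with One Entropy Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Green-list watermarks identify text from a large language model (LLM) by counting "green" tokens. The watermark strength theorem of Wu and Chandrasekaran (2024) describes how this test behaves on long text. Its proof cites Hoeffding's inequality, the Chernoff bound and the de Moivre–Laplace theorem, which together carry all of the difficulty. We give a one-page proof that assumes none of them. One mean value formula for relative entropy compares the two tail bounds, produces the Gaussian limit, and justifies passing to that limit. We recover the original bounds with their constants, and obtain the Gaussian approximation uniformly in the green probability.

## 1 Introduction

The watermark of Kirchenbauer et al. (2023) steers an LLM toward a pseudo-random fraction $\gamma$ of its vocabulary, and the detector flags text containing too many of these green tokens. Edits change the average green probability $q$. Wu and Chandrasekaran (2024, Theorem 1) show that, for long text, the outcome is decided by how $q$ compares with $\gamma$. This is why diluting a watermark does not remove it.

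We ask *how little is needed to prove this theorem from first principles.* Its tail bounds already have short proofs. The expensive part is the boundary case $q=\gamma$, where the usual elementary arguments estimate binomial probabilities one at a time and then add them up.

Two observations avoid that work. First, with the threshold fixed, the detection probability for i.i.d. colors is a distribution function *in the variable $q$*. Its density is exactly proportional to the exponential of a multiple of relative entropy. Second, the theorem already requires a comparison of relative entropy with a square, because it asserts that one tail bound is tighter than another. The same comparison gives both hypotheses of the dominated convergence theorem for this density.

Our contributions are:

1. We prove the whole theorem, with its explicit bounds, without citing a concentration inequality or a central limit theorem (§3, Appendix A).
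2. We show that the boundary case needs no estimate beyond the one that compares the tail bounds. No factorial is approximated and no sum is compared with an integral (§4).

The ingredients are classical and are credited in §2.2. What we offer is their combination into a shorter argument.

## 2 Background and Related Work

### 2.1 Background: The Detector

The color of a token is determined by that token and the $c$ tokens before it. A text of $T$ tokens therefore has $n=T_e=T-c$ colored $(c+1)$-grams. If $S$ of them are green, the detector computes

$$z=\frac{S-\gamma n}{\sqrt{n\gamma(1-\gamma)}}$$

and answers "watermarked" exactly when $z>z_{th}$.

### 2.2 Existing Proofs

Wu and Chandrasekaran treat i.i.d. and independent colors separately, and split each case by the sign of $q-\gamma$. To make their proof self-contained, one must supply two components.

**Component 1. Tail bounds.** Chernoff (1952) and Hoeffding (1963) optimize an exponential moment. Hoeffding's Theorem 1 already gives the relative entropy bound for unequal probabilities. Among the proofs surveyed by Mulzer (2018), the likelihood ratio argument (his §3.4; see also Chen, 2013) needs no optimization. We use that argument with a form of Hoeffding's averaging step, written to cover both tails at once. The comparison of the two exponents is the binary case of Pinsker's inequality.

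**Component 2. The Gaussian limit.** The textbook proof uses Stirling's formula and Riemann sums (Feller, 1968, Chapter VII). Cerf (2025) removes Stirling's formula and series expansions by bounding products of ratios of binomial probabilities.

Closest to us are Zubkov and Serov (2012), who follow Alfers and Dinges (1984). They write the binomial distribution function as a beta integral with relative entropy in the exponent. A monotonicity analysis then gives two-sided bounds much sharper than the theorem needs. We start from the same integral.

Approximating a beta density by a Gaussian goes back to Laplace (1774), and is the standard route to the normality of sample quantiles. Woodroofe's note sketches it for medians, using dominated convergence and Stirling's formula. Dividing by the total mass to avoid computing a constant is also a standard part of Laplace's method.

**Cost of these approaches.** Each route to Component 2 brings estimates of its own, on top of those for Component 1. Our proof shares one estimate between the two.

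## 3 The Building Blocks

**Assumption.** The parameters $\gamma\in(0,1)$ and $z_{th}\in\mathbb R$ are fixed, and limits are taken as $n\to\infty$.

**Definition 1 (Average green probability).** We write $q=\mathbb E[S]/n$.

**Definition 2 (Threshold ratio).** Put $\sigma=\sqrt{\gamma(1-\gamma)/n}$ and $a=\gamma+z_{th}\sigma$. Then

$$z=\frac{S/n-\gamma}{\sigma},\qquad z>z_{th}\iff S>na,\qquad a\to\gamma .$$

**Definition 3 (Relative entropy).** For $x,p\in(0,1)$,

$$D(x\|p)=x\ln\frac xp+(1-x)\ln\frac{1-x}{1-p},$$

and $D(x\|0)=D(x\|1)=\infty$.

We write $\Phi$ for the standard normal distribution function.

### 3.1 Theorem: Watermark Strength

We state the theorem together with its explicit bounds.

**Theorem 1.** *The expected score is*

$$\mathbb E[z]=\frac{q-\gamma}{\sqrt{\gamma(1-\gamma)}}\,\sqrt n .$$

*If the colors are independent, then:*

- **(a)** *Whenever $0<a<1$ and $q\le a$, we have $\Pr(z>z_{th})\le e^{-2n(a-q)^2}$. So for fixed $q<\gamma$, the probability of the answer "watermarked" decays exponentially in $n$.*
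- **(b)** *Whenever $0<a<1$ and $q\ge a$, we have $\Pr(z\le z_{th})\le e^{-2n(a-q)^2}$. So for fixed $q>\gamma$, the probability of the answer "unwatermarked" decays exponentially in $n$.*
- **(c)** *Both bounds improve to $e^{-nD(a\|q)}$, which is strictly smaller unless $a=q$. For fixed $q\ne\gamma$, the limiting exponents satisfy $D(\gamma\|q)>2(\gamma-q)^2$.*

*If the colors are i.i.d., then also:*

- **(d)** *Uniformly in $q\in[0,1]$,*
$$\Pr(z>z_{th})=\Phi\big(\mathbb E[z]-z_{th}\big)+o(1).$$
*In particular, for $q=\gamma$ the probability of the answer "unwatermarked" tends to $\Phi(z_{th})$.*

Appendix A contains the complete proof.

### 3.2 Why This Is the Full Theorem

Parts (a)–(d) contain the four assertions of the original theorem, in order. The original claims (c) only for i.i.d. colors, and (d) only at $q=\gamma$.

The explicit bounds agree as well. Take $z_{th}>0$, as in the original setting.

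**Above the baseline.** For $q>\gamma$, let $T_c=\gamma(1-\gamma)z_{th}^2/(q-\gamma)^2$ be the critical length. The condition $q\ge a$ is equivalent to $n\ge T_c$, and

$$2n(a-q)^2=2(q-\gamma)^2\big(\sqrt n-\sqrt{T_c}\big)^2 .$$

**Below the baseline.** For $q<\gamma$, the condition $q\le a$ always holds, and

$$2n(a-q)^2=2(\gamma-q)^2\left(\sqrt n+\frac{z_{th}\sqrt{\gamma(1-\gamma)}}{\gamma-q}\right)^2 .$$

These are the exponents that Wu and Chandrasekaran obtain for independent colors. Their exponent for i.i.d. colors is $nD(a\|q)$.

> **Remark.** Requiring $a<1$ loses nothing. If $a\ge1$, the event in (a) is empty. The condition $q\ge a$ in (b) then forces $a=q=1$, where the bound is trivial.

## 4 Our Approach: One Formula for All Regimes

The proof rests on the identity

$$D(x\|p)=\frac{(p-x)^2}{2\xi(1-\xi)}\qquad\text{for some }\xi\text{ between }x\text{ and }p .$$

**Step 1. Vary the green probability.** For i.i.d. colors, give each $(c+1)$-gram an independent uniform label, and color it green when its label is at most $q$. As $q$ rises, the detector changes its answer at a single random value $V$. The density of $V$ is proportional to $e^{-(n-1)D(b\|p)}$, where $b$ is a rounded version of $a$. Part (d) says that $V$ is asymptotically normal.

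The choice of $n-1$ in place of $n$ matters. It absorbs the extra factor $1/p$ in the form used by Zubkov and Serov, so the identity controls the whole density on all of $(0,1)$.

**Step 2. Reweight the colors.** For independent colors, give each green weight $a/q$ and each red weight $(1-a)/(1-q)$. The product of the weights has mean at most $1$, and is at least $e^{nD(a\|q)}$ on the events in (a) and (b).

### 4.1 Analysis

The identity does three jobs:

- The bound $\xi(1-\xi)\le\frac14$ turns (c) into (a) and (b).
- The same bound places the rescaled, unnormalized density of $V$ under a fixed Gaussian curve.
- The convergence $\xi\to\gamma$ identifies the limit of that density.

The table lists what other routes to (d) require once (a)–(c) are proved.

| Route | Further work required |
|---|---|
| Feller (1968) | Stirling's formula, a uniform local expansion, and a Riemann sum |
| Cerf (2025) | Upper and lower product estimates, sum–integral comparisons, and the asymptotics of the central term |
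| Characteristic functions | A Taylor expansion and Lévy's continuity theorem |
| Lindeberg's replacement method | A telescoping comparison with Gaussians, a third-order remainder bound, and smoothing of the indicator |
| Zubkov and Serov (2012) | The beta integral, a signed square root of $D$, and a sign analysis through three successive differentiations |
| **This paper** | **The beta integral and dominated convergence** |

## 5 Discussion and Open Questions

### 5.1 Limitations

Our tail argument is essentially the shortest one we know from the literature. The saving lies in the Gaussian limit and in the shared estimate. Part (d) gives no convergence rate, and neither does the original theorem. For finite-length estimates, the Zubkov–Serov inequalities are preferable. We do not revisit Wu and Chandrasekaran's separate analysis of their substitution attack.

### 5.2 Open Questions

**Does Step 1 extend to unequal green probabilities?** The statement would need a variance correction: if $q=\gamma$ and all but one of the colors are deterministic, then $z\to0$. The corrected statement is classical when the variance of $S$ diverges. We do not know an equally short proof of it, because the density of $V$ loses its closed form.

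## 6 Conclusions

The watermark strength theorem follows from one use of Markov's inequality, one use of dominated convergence, and a mean value formula that serves both. This gives the original bounds and constants without assuming any of the three classical theorems cited in the original proof.

## Appendix

## A Proof of Theorem 1

By linearity, $\mathbb E[z]=(q-\gamma)/\sigma$, which is the stated formula.

For $x,p\in(0,1)$, there is a $\xi$ between $x$ and $p$ such that

$$D(x\|p)=\int_x^p\frac{u-x}{u(1-u)}\,du=\frac{(p-x)^2}{2\xi(1-\xi)}\ \ge\ 2(p-x)^2. \tag{1}$$

The first two expressions vanish at $p=x$ and have the same derivative in $p$. The second equality is the mean value theorem for integrals, since $u-x$ keeps one sign. The inequality is strict for $p\ne x$, because $u(1-u)<\frac14$ in the integral except at $u=\frac12$.

### A.1 Case 1: i.i.d. colors, part (d)

Put $k=\lfloor na\rfloor$, $m=n-1$ and $b=k/m$. None of these depends on $q$. Since $b-a=O(1/n)$, we have $b\to\gamma$ and $(a-b)/\sigma\to0$. Take $n$ large enough that $0<b<1$.

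Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$, and make the $i$-th color green when $U_i\le q$. Let $V$ be the $(k+1)$-th smallest of the $U_i$. Then

$$z>z_{th}\iff S\ge k+1\iff V\le q .$$

Choosing which label equals $V$, and which $k$ of the other $m$ lie below it, shows that $V$ has density $n\binom mk p^k(1-p)^{m-k}$. As a function of $p$, this is proportional to $e^{-mD(b\|p)}$.

Hence $(V-b)/\sigma$ has density $g_n/\int g_n$, where $g_n(t)=0$ if $b+\sigma t\notin(0,1)$, and otherwise, by (1),

$$g_n(t)=e^{-mD(b\|b+\sigma t)}=\exp\left(-\frac mn\cdot\frac{\gamma(1-\gamma)}{\xi(1-\xi)}\cdot\frac{t^2}{2}\right)$$

with $\xi$ between $b$ and $b+\sigma t$. Two facts follow.

- For fixed $t$, both $b$ and $b+\sigma t$ tend to $\gamma$. So $\xi\to\gamma$ and $g_n(t)\to e^{-t^2/2}$.
- Since $m/n\ge\frac12$ and $\xi(1-\xi)\le\frac14$, we have $g_n(t)\le e^{-\gamma(1-\gamma)t^2}$ for all $t$.

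By dominated convergence, $\int|g_n(t)-e^{-t^2/2}|\,dt\to0$. Therefore, uniformly in $q$,

$$\Pr(z>z_{th})=\frac{\int_{-\infty}^{(q-b)/\sigma}g_n}{\int_{-\infty}^{\infty}g_n}=\Phi\left(\frac{q-b}{\sigma}\right)+o(1).$$

Finally, $(q-b)/\sigma=\mathbb E[z]-z_{th}+(a-b)/\sigma$, and $\Phi$ is Lipschitz. This proves (d). At $q=\gamma$ it gives $\Pr(z\le z_{th})\to1-\Phi(-z_{th})=\Phi(z_{th})$.

### A.2 Case 2: Independent colors, parts (a)–(c)

Let $0<a<1$. If $q\in\{0,1\}$, then $S=nq$ almost surely and the event to be bounded has probability $0$. So let $0<q<1$.

Put $W_i=a/q$ if the $i$-th color is green and $W_i=(1-a)/(1-q)$ if it is red, and let $W=\prod_iW_i$. Since $\mathbb E[S]=nq$, we have $\sum_i\mathbb E[W_i]=na+n(1-a)=n$. Independence and the inequality $y\le e^{y-1}$ give

$$\mathbb E[W]=\prod_i\mathbb E[W_i]\le\exp\Big(\sum_i\big(\mathbb E[W_i]-1\big)\Big)=1 .$$

On the other hand,

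$$\ln W=nD(a\|q)+(S-na)\ln\frac{a(1-q)}{q(1-a)},$$

and the last logarithm has the sign of $a-q$. Thus $W\ge e^{nD(a\|q)}$ on $\{S>na\}$ when $q\le a$, and on $\{S\le na\}$ when $q\ge a$. By Markov's inequality and (1), the event in question has probability at most

$$e^{-nD(a\|q)}\le e^{-2n(a-q)^2},$$

and this last inequality is strict unless $a=q$.

For fixed $q\ne\gamma$, the convergence $a\to\gamma$ shows that, for all large $n$, the conditions of (a) hold if $q<\gamma$ and those of (b) hold if $q>\gamma$. The two exponents, divided by $n$, tend to $D(\gamma\|q)$ and $2(\gamma-q)^2$. By (1), $D(\gamma\|q)>2(\gamma-q)^2>0$. This proves (a)–(c). $\qquad\blacksquare$
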